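# On the Sparsity of Optimal Recovery Maps for Graph Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correctly tuned Laplacian regularization recovers a smooth graph signal from noisy labels with the smallest possible worst-case error. It also makes every prediction depend on every label. We ask how many labels an optimal recovery map really has to read. On any connected weighted graph $G=(V,E)$, the unlabeled values can be recovered with exactly the optimal error by a stochastic matrix with at most $|E|$ nonzero entries. Optimality within a factor $1+\delta$ takes $O(|V|/\delta)$ entries, whatever the edges and weights. Both bounds are sharp, even against nonlinear maps, and we determine the trade-off between accuracy and sparsity up to absolute constants, down to one label per prediction. In the local setting, by contrast, near optimality forces every prediction to read every label.

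## I. Introduction

A basic task in graph signal processing is to predict a signal on the vertices of a graph from noisy values, or labels, on some of them. The vertices may be the sensors of a network in which only a few sensors report, or the counties of a country in which only a few counties are surveyed. When the signal varies little across edges, the standard tools are harmonic interpolation [1] and Laplacian regularization [2]. On a connected graph, the matrix of the latter has no zero entry. Fast solvers can apply this matrix without forming it, but a single prediction still depends on all the labels.

The theory of optimal recovery supports this dense method. Melkman and Micchelli [3] showed that some regularization parameter is worst-case optimal. Foucart, Liao, and Veldt [4] computed that parameter for graph signals, see also [5]. Optimal methods need not be unique, however, and Osipenko [6] has used this freedom to economize on Fourier data. The noiseless problem also appears in algebraic multigrid, where the usual solution, called ideal interpolation [7], is dense and is replaced in practice by sparse substitutes [8]. Xu and Zhang [9] showed that it is not the only solution. In graph learning, sparsifying the graph [10] saves computation but leaves the recovery map dense. Random spanning forests [11] give sparse estimators, with variance bounds for a fixed data vector. We know of no earlier sparsity guarantee for worst-case optimal recovery on arbitrary graphs.

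This work determines how many labels must be read for a given accuracy. Exact optimality costs at most one read per edge, so fewer than $3|V|$ reads in total on a planar graph. Near optimality costs a bounded number of reads per vertex on average, even on dense graphs with very uneven weights. All the maps we construct return convex combinations of labels, while our lower bounds apply to arbitrary maps. The main tools are the weighted path method for Poincaré inequalities [12]–[14] and three theorems on sums of rank-one matrices [15]–[17].

## II. The Cost of a Recovery Map

We use the framework of [4]. Let $G=(V,E)$ be a connected undirected graph with $N$ vertices and positive edge weights. Its Laplacian $L$ is given by
$$\langle Lf,f\rangle=\sum_{\{i,j\}\in E}w_{ij}(f_i-f_j)^2 .$$
The vertices are split into a labeled set $V_\ell$ of size $n_\ell\ge2$ and an unlabeled set $V_u$ of size $n_u\ge1$. With $\Lambda f=f_{|V_\ell}$, one observes $y=\Lambda f+e$, where
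$$f\in\mathcal K=\{f:\|L^{1/2}f\|_2\le\varepsilon\},\qquad e\in\mathcal E=\{e:\|e\|_2\le\eta\},\qquad \varepsilon,\eta>0 .$$

The quantity of interest is a weighted restriction
$$Q(f)=(\sqrt{\mu_i}\,f_i)_{i\in U}.$$
Here $\mu\in\mathbb R^N$ is nonnegative, and its support $U$ has size $n$ and meets $V_u$. The main examples are $Q(f)=f_{|V_u}$ and $Q(f)=f$. For a recovery map $\Delta:\mathbb R^{n_\ell}\to\mathbb R^n$, set
$${\rm gwce}_Q(\Delta)=\sup_{f\in\mathcal K,\,e\in\mathcal E}\|Q(f)-\Delta(\Lambda f+e)\|_2,\qquad {\rm opt}=\inf_\Delta\,{\rm gwce}_Q(\Delta).$$
The local error ${\rm lwce}_Q(y,z)$ is the supremum of $\|Q(f)-z\|_2$ over all $f\in\mathcal K$ with $y-\Lambda f\in\mathcal E$.

We say that vertex $i\in U$ *reads* label $b\in V_\ell$ if $\Delta_i(y)\ne\Delta_i(y')$ for some $y,y'$ that differ only at $b$. Thus $\Delta_i$ is a function of the labels that $i$ reads. The *cost* of $\Delta$ is the number of such pairs $(i,b)$. For a linear map, it is the number of nonzero entries. The price of a budget of $s$ reads is
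$$\kappa(s)=\inf\Big\{\frac{{\rm gwce}_Q(\Delta)^2}{{\rm opt}^2}-1:\ {\rm cost}(\Delta)\le s\Big\}.$$
Since $\mathcal K$ contains all constant signals, a finite error requires every $i\in U$ to read a label. We therefore consider integers $s\ge n$.

A matrix is *stochastic* if it is nonnegative and its rows sum to one. A stochastic matrix $T$ indexed by $U\times V_\ell$ defines the *averaging map*
$$\Delta^T(y)=\big(\sqrt{\mu_i}\,(Ty)_i\big)_{i\in U}.$$

## III. Selection of the Labels to Be Read

Our main result is expressed through the function
$$\Phi(s)=\frac ns+\frac{n_\ell}{s-n+1}.$$
For $Q(f)=f_{|V_u}$ and fixed $n_u,n_\ell$, let $\kappa^*(s)$ be the supremum of $\kappa(s)$ over all connected weighted graphs and all $\varepsilon,\eta>0$.

**Theorem 1.** (i) In the setting of Section II, one always has
$$\kappa(|E|+n-n_u)=0\qquad\text{and}\qquad\kappa(s)\le258\,\Phi(s)\quad\text{for all }s\ge n,$$
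and these bounds are achieved by averaging maps.

(ii) For $Q(f)=f_{|V_u}$ and $n_u\le s\le n_un_\ell/2$,
$$\tfrac1{55}\,\Phi(s)\le\kappa^*(s)\le258\,\Phi(s).$$
Moreover, on every connected bipartite graph with sides $V_u$ and $V_\ell$, there are weights and parameters for which $\kappa(|E|-1)>0=\kappa(|E|)$.

This section supplies the constructions. The proof is completed in Section IV.

### A. Background on the optimal regularization map

Put $\Omega=Q^*Q={\rm diag}(\mu)$, and let $(c,d)$ solve
$$\underset{c,d\ge0}{\rm minimize}\ \ c\varepsilon^2+d\eta^2\qquad\text{s.to}\quad M:=cL+d\Lambda^*\Lambda\succeq\Omega .$$
By [4, Theorem 1 and Lemma 2], ${\rm opt}^2=c\varepsilon^2+d\eta^2$. Hence the energy $\mathcal D(f,y)=c\|L^{1/2}f\|_2^2+d\|\Lambda f-y\|_2^2$ satisfies
$$\mathcal D(f,\Lambda f+e)\le{\rm opt}^2\qquad\text{for all }f\in\mathcal K,\ e\in\mathcal E.\tag{1}$$

Testing the constraint on the all-ones vector $\mathbf 1$ gives $d>0$. Testing it on the indicator $\mathbf 1_i$ of some $i\in U\cap V_u$ gives $c>0$. So $M$ is positive definite and irreducible, with nonpositive off-diagonal entries, and $M^{-1}$ is therefore entrywise positive. The matrix $M-\Omega$ is singular, since otherwise $(c,d)$ could be scaled down. By the Perron–Frobenius theorem, there is an entrywise positive vector $h$ with
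$$Mh=\Omega h.\tag{2}$$

The minimizer of $\mathcal D(\cdot,y)$ is $Hy$, where $H=dM^{-1}\Lambda^*$. The matrix $H$ is stochastic and entrywise positive, and $Q\circ H$ is the optimal map of [4]. Its cost is $n\,n_\ell$.

Set $\|y\|_Y^2=\mathcal D(Hy,y)$. This is a Euclidean norm on the space $Y$ of label vectors modulo constants, which has dimension $n_\ell-1$. The linear forms
$$\phi_{ib}(y)=y_b-(Hy)_i,\qquad i\in V,\ b\in V_\ell,$$
vanish on constants, and we identify them with vectors of $Y$. They satisfy $\sum_bH_{ib}\phi_{ib}=0$.

**Lemma 2.** Let $T$ be stochastic and let $\delta\ge0$. If
$$\sum_{i\in U}\mu_i\Big(\sum_bT_{ib}\phi_{ib}(y)\Big)^2\le\delta\,\|y\|_Y^2\qquad\text{for all }y,\tag{3}$$
then ${\rm gwce}_Q(\Delta^T)^2\le(1+\delta)\,{\rm opt}^2$.

*Proof.* The left side of (3) equals $\|\Delta^T(y)-QHy\|_2^2$. Completing the square gives
$$\mathcal D(f,y)=\langle M(f-Hy),f-Hy\rangle+\|y\|_Y^2\ge\|Q(f-Hy)\|_2^2+\|y\|_Y^2 .$$
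By the triangle and Cauchy–Schwarz inequalities,
$$\|Qf-\Delta^T(y)\|_2\le\|Q(f-Hy)\|_2+\sqrt\delta\,\|y\|_Y\le\sqrt{(1+\delta)\,\mathcal D(f,y)} .$$
Now apply (1). ∎

### B. Genuine optimality in the global setting

**Theorem 3.** Some averaging map of cost at most $|E|+n-n_u$ is globally optimal. This cost is $|E|$ for $Q(f)=f_{|V_u}$ and $|E|+n_\ell$ for $Q(f)=f$.

The idea is to view $h$ as an electric potential. Its current runs from $U$ to the labels and splits into few paths. Each vertex reads only the labels at which its own paths end. The next lemma, proved in §2 of the supplementary material, records the outcome. Its Cauchy–Schwarz step is the path method of [12]–[14], with edge lengths given by the drops of $h$.

**Lemma 4.** There is a stochastic matrix $T^\circ$ with at most $|E|+n-n_u$ nonzero entries such that
$$\sum_{i\in U}\sum_{b\in V_\ell}\mu_iT^\circ_{ib}(f_i-y_b)^2\le\mathcal D(f,y)\qquad\text{for all }f\in\mathbb R^N,\ y\in\mathbb R^{n_\ell}.$$

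*Proof of Theorem 3.* By convexity, $(f_i-(T^\circ y)_i)^2\le\sum_bT^\circ_{ib}(f_i-y_b)^2$. Hence $\|Qf-\Delta^{T^\circ}(y)\|_2^2\le\mathcal D(f,y)$, and (1) concludes. ∎

**Remark.** The construction also covers exact data, $\eta=0$, with $U=V_u$. Let $\lambda$ be the largest constant such that $\lambda\|Qf\|_2^2\le\langle Lf,f\rangle$ whenever $\Lambda f=0$. Then ${\rm opt}^2\ge\varepsilon^2/\lambda$. Choose $h$ to vanish on $V_\ell$ and, on each component of the graph induced on $V_u$, to be a positive solution of $(Lh)_i=\lambda'\mu_ih_i$. Here $\lambda'\ge\lambda$ is the Perron eigenvalue of the component. Running §2 on $G$ itself, with terminals $V_\ell$, gives an averaging map of cost at most $|E|$ and squared error at most $\varepsilon^2/\lambda$. In the language of [7], [9], a graph Laplacian has an ideal interpolation with at most $|E|$ fine-to-coarse weights, for every coarse/fine splitting and every diagonal weighting.

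**Remark.** The graph structure is essential. Replace $\langle Lf,f\rangle$ by $\|f_{|V_u}-Zf_{|V_\ell}\|_2^2$, where $Z$ has no zero entry. Then every map that recovers $f_{|V_u}$ with finite error has cost $n_un_\ell$.

### C. Near optimality in the global setting

On a dense graph, spectral sparsification [15] followed by Theorem 3 gives accuracy $1+\delta$ at cost $O(N/\delta^2)$. The correct order is smaller.

**Theorem 5.** For every $\delta\in(0,1]$, some averaging map satisfies
$${\rm cost}(\Delta^T)\le\big\lceil64(2n+n_\ell)/\delta\big\rceil,\qquad{\rm gwce}_Q(\Delta^T)^2\le(1+\delta)\,{\rm opt}^2 .$$

We will sparsify $H$ itself and read the error from an off-diagonal block, in the spirit of the singular value approximation of [18]. The key is the following estimate, proved in §3, whose constant does not depend on the graph.

**Lemma 6.** There is an entrywise positive stochastic matrix $\pi$ such that
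$$\sum_{i\in U}\sum_{b\in V_\ell}\frac{\mu_iH_{ib}^2}{\pi_{ib}}\,\phi_{ib}(y)^2\le8\,\|y\|_Y^2\qquad\text{for all }y .$$

*Proof of Theorem 5.* We use the theorem of Batson, Spielman, and Srivastava [15]. Given linear forms $\lambda_k$ on $\mathbb R^m$ and $\theta\in(0,1)$, it provides weights $\xi_k\ge0$, at most $\lceil m/\theta^2\rceil$ of them nonzero, such that $q=\sum\lambda_k^2$ and $q'=\sum\xi_k\lambda_k^2$ satisfy
$$(1-\theta)^2q\le q'\le(1+\theta)^2q .$$
Apply it with $\theta=\sqrt\delta/8$ to the forms
$$\lambda_{ib}(u,u',y)=\sqrt{\pi_{ib}}\,u_i+\sqrt{H_{ib}}\,u'_i+\sqrt{\mu_i/\pi_{ib}}\,H_{ib}\,\phi_{ib}(y),\qquad i\in U,\ b\in V_\ell,$$
on $\mathbb R^n\times\mathbb R^n\times\mathbb R^{n_\ell}$.

Evaluating at $(0,\mathbf 1_i,0)$ shows that $r_i:=\sum_b\xi_{ib}H_{ib}\ge(1-\theta)^2$. So $T_{ib}=\xi_{ib}H_{ib}/r_i$ defines a stochastic matrix of the announced cost.

Now take $X=(u,0,0)$ and $X'=(0,0,y)$, and keep the notation $q,q'$ for the associated bilinear forms. We have $q(X)=\|u\|_2^2$, and $q(X')\le8\|y\|_Y^2$ by Lemma 6. Also $q(X,X')=0$, because $\sum_bH_{ib}\phi_{ib}=0$. The form $q'-(1+\theta^2)q$ lies between $-2\theta q$ and $2\theta q$, so
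$$\Big|\sum_iu_i\sqrt{\mu_i}\sum_b\xi_{ib}H_{ib}\phi_{ib}(y)\Big|=|q'(X,X')|\le2\theta\sqrt8\,\|u\|_2\|y\|_Y .$$
Maximizing over $u$ and using the lower bound on $r_i$ gives (3) with the constant
$$\frac{32\theta^2}{(1-\theta)^4}\le\frac\delta2\Big(\frac87\Big)^4\le\delta .$$
Lemma 2 concludes. ∎

When labels are scarce, a budget barely above $n$ already gives a constant factor.

**Theorem 7.** Let $s\ge n$ and $\gamma=n_\ell/(s-n+1)$. Some averaging map of cost at most $s$ satisfies
$${\rm gwce}_Q(\Delta^T)^2\le\big(1+(1+\sqrt\gamma)^2\big)\,{\rm opt}^2 .$$

*Proof.* We use [16, Theorem 1.4]. If independent, finitely supported random vectors $z_k$ satisfy $\sum\mathbb E z_kz_k^*\preceq I$ and $\mathbb E\|z_k\|^2\le\gamma$, then some outcome has $\|\sum z_kz_k^*\|\le(1+\sqrt\gamma)^2$. The result is stated there with $\sum\mathbb E z_kz_k^*=I$, and adding short deterministic vectors gives this version.

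Lemma 4 with $f=Hy$ says that $\sum_{i,b}\mu_iT^\circ_{ib}\phi_{ib}\phi_{ib}^*\preceq I$ on $Y$. Taking traces, the numbers $\rho_i=\mu_i\sum_bT^\circ_{ib}\|\phi_{ib}\|_Y^2$ sum to at most $n_\ell-1$. The integers $k_i=1+\lfloor\rho_i/\gamma\rfloor$ therefore sum to less than $s+1$.

For each $i\in U$, draw labels $b(i,1),\dots,b(i,k_i)$ independently from row $i$ of $T^\circ$. The vectors $\sqrt{\mu_i/k_i}\,\phi_{i,b(i,j)}$ meet the hypotheses above. For some outcome,
$$\sum_{i\in U}\frac{\mu_i}{k_i}\sum_{j=1}^{k_i}\phi_{i,b(i,j)}(y)^2\le(1+\sqrt\gamma)^2\|y\|_Y^2\qquad\text{for all }y.$$
Let $(Ty)_i$ be the mean of the $k_i$ labels drawn for $i$. By convexity, (3) holds with $\delta=(1+\sqrt\gamma)^2$. ∎

**Remark.** All but at most $s-n$ vertices simply copy one label. When $n_\ell\ll s-n\ll n$, almost every vertex does so, and the error is still at most $(\sqrt2+o(1))\,{\rm opt}$. Proposition 10(d) shows that $\sqrt2$ cannot be lowered.

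The previous results bound the total number of reads. For full recovery on graphs of bounded degree, we can also bound the reads of each vertex. The proof is in §4.

**Theorem 8.** Let $Q(f)=f$, and suppose that each vertex has at most $D$ neighbors. For every $\delta\in(0,1]$, there is an averaging map with ${\rm gwce}_Q(\Delta^T)^2\le(1+\delta)\,{\rm opt}^2$ in which each vertex reads at most $192(D+2)(2+\ln N)/\delta$ labels.

**Remark.** Once $c$, $d$, and $h$ are known, the maps of Theorems 3 and 5 are built deterministically in polynomially many arithmetic operations. Theorems 7 and 8 are stated only as existence results.

### D. No sparsity in the local setting

**Theorem 9.** Suppose that, for some finite $C$,
$${\rm lwce}_Q(y,\Delta(y))\le C\inf_z{\rm lwce}_Q(y,z)\qquad\text{for all }y\in\Lambda\mathcal K+\mathcal E.$$
Then ${\rm cost}(\Delta)=n\,n_\ell$.

*Proof.* Fix $b\in V_\ell$ and let $y=\mathbf 1_b$, which is not constant. By [4, Theorem 4 and §8], the function
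$$f\mapsto\max\{\|L^{1/2}f\|_2/\varepsilon,\ \|\Lambda f-y\|_2/\eta\}$$
has a unique minimizer, of the form $\hat f=((1-\tau)L+\tau\Lambda^*\Lambda)^{-1}\tau\Lambda^*y$ with $\tau\in(0,1)$. In particular, $\hat f$ is entrywise positive. Let $\nu>0$ be the minimal value.

The only signal consistent with the data $\pm y/\nu$ is $\pm\hat f/\nu$. The optimal local error is thus zero, which forces $\Delta(\pm y/\nu)=\pm Q(\hat f)/\nu$. The two inputs differ only at $b$, and the two outputs differ in every coordinate. ∎

## IV. Sharpness on Explicit Graphs

The lower bounds come from bipartite graphs and binary trees with a small noise level. They are proved in §5 and §6, with no regularity assumption on the recovery map.

**Proposition 10.** Let $Q(f)=f_{|V_u}$ and $s\ge n_u$.

- **(a)** Let $G$ be bipartite with sides $V_u$ and $V_\ell$, with $\sum_bw_{ib}=1$ for all $i\in V_u$. If $\eta/\varepsilon$ is small enough, then $\kappa(|E|-1)>0$.
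- **(b)** $\kappa^*(s)\ge n_\ell/(s-n_u+1)-1$.
- **(c)** If $s\le n_un_\ell/2$, then $\kappa^*(s)\ge\max\{n_\ell/(2s),\ n_u/(18s)\}$.
- **(d)** If $n_\ell=2$, then $\kappa^*(s)\ge2-s/n_u$.

*Proof of Theorem 1.* The statements involving $|E|$ are Theorem 3 and Proposition 10(a). Write $\gamma=n_\ell/(s-n+1)$, so that $\Phi(s)=n/s+\gamma\ge(n+n_\ell)/s$.

If $s\ge128(n+n_\ell)$, Theorem 5 with $\delta=128(n+n_\ell)/s$ gives $\kappa(s)\le128\,\Phi(s)$. Otherwise $\Phi(s)>1/128$, and Theorem 7 gives $\kappa(s)\le2+2\gamma\le258\,\Phi(s)$.

For the lower bound, (c) gives $n_u/s\le18\kappa^*(s)$. If $s\ge2n_u$, then $\gamma\le2n_\ell/s\le4\kappa^*(s)$ by (c). If $s<2n_u$, then (b) and (c) give $\gamma\le\kappa^*(s)+2n_u/s\le37\kappa^*(s)$. In both cases, $\Phi(s)\le55\kappa^*(s)$. ∎

The logarithm in Theorem 8 is also necessary, although the average vertex needs only $O(1)$ labels. We do not claim that the dependence on $D$ and $\delta$ in that theorem is optimal.

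**Proposition 11.** Let $G$ be the unweighted complete binary tree of depth $m$, labeled at its leaves. Let $Q(f)=f$, and let $\eta/\varepsilon$ be small enough. If ${\rm gwce}_Q(\Delta)\le C\,{\rm opt}$, then the root reads at least $m/(6C^2)$ labels.

## Supplementary Material

### §1. The augmented network

Attach to each $b\in V_\ell$ a new terminal vertex $b'$, and let $B$ be the set of terminals. Give each edge $\{i,j\}\in E$ the conductance $a_{ij}=cw_{ij}$, and each edge $\{b,b'\}$ the conductance $a_{bb'}=d$. A pair $(f,y)$ is then a function $F$ on $V\cup B$, equal to $f$ on $V$ and with $F_{b'}=y_b$. We have
$$\mathcal D(f,y)=\sum_{\{x,x'\}}a_{xx'}(F_x-F_{x'})^2,\qquad(Mf-d\Lambda^*y)_j=\sum_xa_{jx}(F_j-F_x)\quad(j\in V).\tag{4}$$

Suppose that $f=Hy$, so that the second expression vanishes. For $j\in V$, put
$$\Gamma_j=\sum_xa_{jx}(F_x-F_j)^2=\sum_xa_{jx}(F_x^2-F_j^2).$$
Apply (4) to the entrywise square $F^2$, and note that each edge occurs in at most two of the $\Gamma_j$. This gives
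$$\Gamma=d\Lambda^*y^2-Mf^2,\qquad\sum_{j\in V}\Gamma_j\le2\|y\|_Y^2 .\tag{5}$$

### §2. Proof of Lemma 4

Extend $h$ by zero on $B$. Orient each edge of the augmented network so that $h$ does not increase along it. For an edge $\omega$ from $x$ to $x'$, write $\nabla_\omega F=F_x-F_{x'}$, and define the current $J_\omega=a_\omega\nabla_\omega h\ge0$. By (2) and (4), its net outflow at $i\in V$ is $\mu_ih_i$. Its sources are thus the vertices of $U$, and its sinks lie in $B$.

The support of $J$ has no directed cycle, since $h$ strictly decreases along it. By flow decomposition, $J$ is a nonnegative combination of unit flows along strictly descending paths from $U$ to $B$.

These unit flows lie in the space of edge functions with zero net outflow on $V\setminus U$. The net outflow map onto $\mathbb R^V$ is surjective, because by (4) its range contains that of $M$. So this space has dimension
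$$|E|+n_\ell-(N-n)=|E|+n-n_u .$$
By Carathéodory's theorem for cones, $J=\sum_p\theta_p\mathbf 1_p$ with $\theta_p>0$ and at most $|E|+n-n_u$ such paths $p$.

Comparing net outflows shows that the paths starting at $i$ have total weight $\mu_ih_i$. Hence
$$T^\circ_{ib}=\frac1{\mu_ih_i}\sum_{p\text{ from }i\text{ to }b'}\theta_p$$
is stochastic and has the required sparsity.

Along a path $p$ from $i$ to $b'$, the drops of $h$ sum to $h_i$. For any $F=(f,y)$, Cauchy–Schwarz gives
$$\frac{(f_i-y_b)^2}{h_i}\le\sum_{\omega\in p}\frac{(\nabla_\omega F)^2}{\nabla_\omega h}.$$
Multiplying by $\theta_p$ and summing over the paths,
$$\sum_{i,b}\mu_iT^\circ_{ib}(f_i-y_b)^2\le\sum_{\omega:\,J_\omega>0}J_\omega\frac{(\nabla_\omega F)^2}{\nabla_\omega h}\le\sum_\omega a_\omega(\nabla_\omega F)^2=\mathcal D(f,y).\qquad∎$$

### §3. Proof of Lemma 6

We cut the random walk to the terminals into steps of controlled variance, and then sum the steps by a Schur test with weight $h$.

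Fix $y$, and let $f=Hy$ and $F=(f,y)$. Extend $H$ to a stochastic matrix with rows indexed by $V\cup B$, by letting row $b'$ be $\mathbf 1_b$. Below, $i,j$ range over $V$ and $x$ ranges over $V\cup B$.

*One step.* Consider the nonnegative $V\times(V\cup B)$ matrix
$$P=(M+\Omega)^{-1}\,[\ \Omega\ \mid\ d\Lambda^*\ ].$$
Since $d\Lambda^*y=Mf$, we have $PF=f$. The choices $y=\mathbf 1$ and $y=\mathbf 1_b$ show that $P$ is stochastic and that
$$\sum_xP_{jx}H_{xb}=H_{jb}.\tag{6}$$
The one-step variances $v_j=\sum_xP_{jx}(F_x-F_j)^2$ satisfy $v=PF^2-f^2$. By (5), $(M+\Omega)v=\Gamma$. Sum the entries of this identity. Since $M\mathbf 1$ and $v$ are nonnegative,
$$\sum_j\mu_jv_j\le\sum_j\Gamma_j\le2\|y\|_Y^2 .\tag{7}$$
A related variance computation appears in [11, Proposition 1].

*All steps.* Let $K=(M+\Omega)^{-1}\Omega$ be the first block of $P$, and set
$$A=(I-K)^{-1}=I+M^{-1}\Omega .$$
The matrix $A$ is nonnegative and $\Omega A$ is symmetric. By (2),
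$$\sum_jA_{ij}h_j=2h_i,\qquad\sum_i\mu_ih_iA_{ij}=2\mu_jh_j .\tag{8}$$

Put $C_{xb}=H_{xb}(y_b-F_x)$. This vanishes for $x\in B$ and equals $H_{ib}\phi_{ib}(y)$ for $x=i\in V$. By (6),
$$C_{jb}-\sum_iK_{ji}C_{ib}=\sum_xP_{jx}H_{xb}\big[(y_b-F_j)-(y_b-F_x)\big].$$
Inverting $I-K$ yields
$$C_{ib}=\sum_{j,x}A_{ij}P_{jx}H_{xb}(F_x-F_j).\tag{9}$$

*The weights.* Define
$$\pi_{ib}=\frac1{2h_i}\sum_jA_{ij}h_jH_{jb}.$$
This matrix is positive, does not depend on $y$, and is stochastic by (8). Cauchy–Schwarz in (9), together with (6), gives
$$C_{ib}^2\le2h_i\pi_{ib}\sum_{j,x}\frac{A_{ij}}{h_j}P_{jx}H_{xb}(F_x-F_j)^2 .$$
Multiply by $\mu_i/\pi_{ib}$ and sum over $b$ and $i$. Using $\sum_bH_{xb}=1$, then (8), then (7), we get
$$\sum_{i,b}\frac{\mu_iC_{ib}^2}{\pi_{ib}}\le2\sum_j\frac{v_j}{h_j}\sum_i\mu_ih_iA_{ij}=4\sum_j\mu_jv_j\le8\|y\|_Y^2 .\qquad∎$$

### §4. Proof of Theorem 8

We use [17, Theorem 1.4]. For vectors $z_k$ and independent, finitely supported real random variables $\xi_k$, some outcome satisfies
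$$\Big\|\sum_k(\xi_k-\mathbb E\xi_k)z_kz_k^*\Big\|\le4\,\Big\|\sum_k{\rm Var}(\xi_k)\,\|z_k\|^2z_kz_k^*\Big\|^{1/2}.\tag{10}$$

*Two variance bounds.* Here $M\succeq I$, and $e^{-tM}$ is nonnegative with row sums at most one. Therefore
$$(M^{-1}\mathbf 1)_i\le\int_0^\infty\min\{1,\sqrt N e^{-t}\}\,dt=1+\tfrac12\ln N=:g .$$
The vector with entries $\sum_bH_{ib}\phi_{ib}(y)^2$ is $Hy^2-(Hy)^2$, which equals $M^{-1}\Gamma$ by (5). As a quadratic form on $Y$, each $\Gamma_j$ is a sum of at most $D+1$ squares of linear forms, each bounded by $\|y\|_Y^2$. Its trace is thus at most $D+1$. Summing over $i$ in one case and taking traces in the other, we obtain
$$\sum_{i,b}H_{ib}\phi_{ib}\phi_{ib}^*\preceq2gI,\qquad\sum_bH_{ib}\|\phi_{ib}\|_Y^2\le(D+1)g .\tag{11}$$

*Rounding.* Define
$$\psi_{ib}=(\phi_{ib},\mathbf 1_i)\in Y\times\mathbb R^N,\qquad\beta_{ib}=\|\psi_{ib}\|,\qquad z_{ib}=\sqrt{H_{ib}}\,\big(\beta_{ib}^{1/2}\mathbf 1_i,\ \beta_{ib}^{-1/2}\psi_{ib}\big).$$
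Let $k=256(D+2)g/\delta$ and $p_{ib}=\min\{1,kH_{ib}\}$. Independently, let $\xi_{ib}$ equal $1/p_{ib}$ with probability $p_{ib}$, and zero otherwise. Then $\mathbb E\xi_{ib}=1$, ${\rm Var}(\xi_{ib})\le1/(kH_{ib})$, and $\|z_{ib}\|^2=2H_{ib}\beta_{ib}$.

A positive semidefinite $2\times2$ block matrix is dominated by twice its block diagonal. Hence
$$\sum_{i,b}{\rm Var}(\xi_{ib})\|z_{ib}\|^2z_{ib}z_{ib}^*\preceq\frac4k\,{\rm diag}\Big(\sum_{i,b}H_{ib}\beta_{ib}^2\mathbf 1_i\mathbf 1_i^*,\ \sum_{i,b}H_{ib}\psi_{ib}\psi_{ib}^*\Big)\preceq\frac{4(D+2)g}kI .$$
The last step uses (11) and the identity $\sum_bH_{ib}\phi_{ib}=0$, which removes the cross terms in the second block.

The right side of (10) is therefore at most $\sqrt\delta/2$. For the outcome provided by (10), the off-diagonal block $\sum_{i,b}(\xi_{ib}-1)H_{ib}\mathbf 1_i\psi_{ib}^*$ has norm at most $\sqrt\delta/2$. With $r_i=\sum_b\xi_{ib}H_{ib}$, this implies
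$$|r_i-1|\le\frac12,\qquad\sum_i\Big(\sum_b\xi_{ib}H_{ib}\phi_{ib}(y)\Big)^2\le\frac\delta4\|y\|_Y^2 .$$
So $T_{ib}=\xi_{ib}H_{ib}/r_i$ satisfies (3), and Lemma 2 applies.

Finally, each nonzero $\xi_{ib}H_{ib}$ is at least $1/k$. Row $i$ thus has at most $kr_i\le3k/2=192(D+2)(2+\ln N)/\delta$ nonzero entries. ∎

### §5. Proof of Proposition 10

By homogeneity, take $\varepsilon=1$. We only consider maps with finite error, so each unlabeled vertex reads at least one label. All graphs below are as in (a). Let $W=(w_{ib})$ be the stochastic $V_u\times V_\ell$ matrix of weights, and put
$$\sigma(y)^2=\sum_{i,b}w_{ib}\big(y_b-(Wy)_i\big)^2 .$$
When $\Lambda f=y$, we have $\langle Lf,f\rangle=\|f_{|V_u}-Wy\|_2^2+\sigma(y)^2$. In particular, the map $y\mapsto Wy$ shows that ${\rm opt}\le1+\sqrt{n_u}\,\eta$.

Suppose that, for some $\beta>0$, a map $\Delta$ satisfies
$$\sup_{\sigma(y)\le t}\|\Delta(y)-Wy\|_2^2\ge\beta t^2\qquad\text{for all }t\in(0,1).\tag{12}$$
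If $\sigma(y)\le t$, every vector within distance $\sqrt{1-t^2}$ of $Wy$ is an admissible value of $f_{|V_u}$, with $e=0$. Hence ${\rm gwce}_Q(\Delta)\ge\sqrt{1-t^2}+t\sqrt\beta$, and the best $t$ gives ${\rm gwce}_Q(\Delta)^2\ge1+\beta$. If (12) holds for every map of cost at most $s$, it follows that $\liminf_{\eta\to0}\kappa(s)\ge\beta$.

*A two-point bound.* Let vertex $i$ read the set $S$, and suppose that $\alpha=\sum_{b\in S}w_{ib}<1$. The indicator $\chi$ of $V_\ell\setminus S$ is not constant, so $\sigma(\chi)>0$ by connectivity. Vertex $i$ cannot distinguish the two vectors $\pm t\chi/\sigma(\chi)$. Thus (12) holds with
$$\beta=(1-\alpha)^2/\sigma(\chi)^2 .\tag{13}$$

*Proof of (a).* If the cost is below $|E|$, some vertex fails to read one of its neighbors, so (13) is positive. There are finitely many pairs $(i,S)$, so a single $\beta>0$ serves for all such maps.

*Proof of (b).* We may assume that $s-n_u+1<n_\ell$. Join one unlabeled vertex to all labeled vertices with weights $1/n_\ell$. Attach every other unlabeled vertex to a single labeled vertex with weight one. The first vertex reads at most $s-n_u+1$ labels, so $\alpha\le(s-n_u+1)/n_\ell$. Here $\sigma(\chi)^2=\alpha(1-\alpha)$, and (13) gives $\beta=1/\alpha-1$.

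*Proof of (c).* Take the complete bipartite graph with weights $1/n_\ell$. Some vertex reads at most $s/n_u$ labels, so $\alpha\le s/(n_un_\ell)\le1/2$. Now $\sigma(\chi)^2=n_u\alpha(1-\alpha)$, and (13) gives $\beta\ge n_\ell/(2s)$.

For the second bound, draw $p$ uniformly from $[0,1]$. Given $p$, draw independent Bernoulli($p$) variables $\zeta_b$, $b\in V_\ell$, and call their mean $\bar\zeta$. Set $y=2t\zeta/\sqrt{n_u}$. Then $\sigma(y)^2=4t^2\bar\zeta(1-\bar\zeta)\le t^2$, and $(Wy)_i=2t\bar\zeta/\sqrt{n_u}$.

Let $S$ be a set of $k$ labels. The number $j$ of ones in $\zeta_S$ is uniform on $\{0,\dots,k\}$, and the posterior law of $p$ is ${\rm Beta}(j+1,k-j+1)$. Hence
$$\mathbb E\,{\rm Var}(p\mid\zeta_S)=\frac1{k+1}\sum_{j=0}^k\frac{(j+1)(k-j+1)}{(k+2)^2(k+3)}=\frac1{6(k+2)} .$$
Moreover, $\mathbb E[\bar\zeta\mid p,\zeta_S]=j/n_\ell+(1-k/n_\ell)p$. By Jensen's inequality, every function of $\zeta_S$ estimates $\bar\zeta$ with mean squared error at least
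$$\varphi(k)=\frac{(1-k/n_\ell)^2}{6(k+2)} .$$
The function $\varphi$ is convex and decreasing on $[0,n_\ell]$. If vertex $i$ reads $k_i$ labels, then, since $1\le s/n_u\le n_\ell/2$,
$$\mathbb E\|\Delta(y)-Wy\|_2^2\ge\frac{4t^2}{n_u}\sum_i\varphi(k_i)\ge4t^2\varphi(s/n_u)\ge\frac{n_u}{18s}\,t^2 .$$
This gives (12) with $\beta=n_u/(18s)$.

*Proof of (d).* We may assume that $s<2n_u$. Keep the complete bipartite graph, and let
$$y=\frac t{\sqrt{n_u}}(\vartheta+\zeta,\ \vartheta-\zeta),$$
where $\vartheta$ is uniform on $\{1,\dots,R\}$ and $\zeta$ is an independent random sign. Then $\sigma(y)=t$. Outside an event of probability $2/R$, observing one label $y_b$ leaves $(Wy)_i$ equally likely to be either of $y_b\pm t/\sqrt{n_u}$. At least $2n_u-s$ vertices read only one label, so
$$\mathbb E\|\Delta(y)-Wy\|_2^2\ge(2-s/n_u)(1-2/R)\,t^2 .$$
Letting $R\to\infty$ gives (12) with $\beta=2-s/n_u$. ∎

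### §6. Proof of Proposition 11

Take $\varepsilon=1$. For a parent $i$ and its child $j$,
$$(f_i-f_j)^2\ge(1-1/\sqrt2)f_i^2+(1-\sqrt2)f_j^2 .$$
Summing over the edges gives $\langle Lf,f\rangle\ge(3-2\sqrt2)\|f\|_2^2$ whenever $f$ vanishes on the leaves. Harmonic interpolation of exact labels therefore has squared error at most $1/(3-2\sqrt2)<6$. Since this map is linear, ${\rm opt}^2\le6$ for small $\eta$.

Suppose that the root reads a set $S$ of $k\ge1$ leaves. On the union of the paths from the root to $S$, let $f$ equal $1-j/m$ at depth $j$. On each branch hanging from this union, let $f$ keep its value at the point of attachment. Then $f$ equals one at the root, vanishes on $S$, and satisfies $\langle Lf,f\rangle\le k/m$.

The root cannot distinguish the admissible signals $\pm\sqrt{m/k}\,f$. Hence $m/k\le{\rm gwce}_Q(\Delta)^2\le6C^2$. ∎
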